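# TailCoR and the Quantile Ordering of Stable Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile methods for stable distributions rest on one premise: the ratio of a wide to a narrow interquantile range falls as the tail index rises. The premise has been used since 1971 on the strength of numerical tables. We prove it for all symmetric stable laws and all pairs of probability levels. We also express the co-exceedance probability of any elliptical pair as an explicit increasing functional of these ratios. At a given correlation, TailCoR therefore ranks elliptical stable vectors exactly as tail dependence does, at every level. Under asymmetry the ordering extends to the heavier side. McCulloch's two ratios do not identify the full stable family, and we give four quantities that do.

## 1 Introduction

#### Empirical motivation

Stable distributions have been a benchmark for heavy-tailed returns since Mandelbrot (1963). In general they have neither a variance nor an explicit density, so their tail index $\alpha$ is often read from quantiles. Fama and Roll (1971) and McCulloch (1986) divide a tail interquantile range by a central one and invert a table. The method of simulated quantiles of Dominicy and Veredas (2013) builds on the same idea, as does its elliptical version in Dominicy, Ogata and Veredas (2013).

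Babić, Ley, Ricci and Veredas (2020) give the ratio a second role. Under ellipticity their dependence measure, TailCoR, is the product of a linear and a nonlinear component, and the nonlinear component is a multiple of this ratio. Their Theorem 1 describes the ratio as decreasing in $\alpha$, although its proof concerns only the product formula. They also find that TailCoR moves closely with co-exceedance probabilities across 21 equity indexes.

Two questions follow. Is the ratio really monotone, so that it identifies $\alpha$? And does a larger nonlinear component really mean that extremes coincide more often?

#### Literature review

Monotonicity of the ratio at all pairs of levels is the *star order* of the absolute values. For Student-$t$ laws it follows from two classical results. Gamma laws are ordered (van Zwet, 1964), and the order is preserved under multiplication by an independent variable whose logarithm has a log-concave density (Lewis and Thompson, 1981).

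For stable laws the same tool compares indices $\alpha<\alpha'$ provided the logarithm of the absolute $\alpha'$-stable variable has a log-concave density. This holds for $\alpha'=2$ and, by Simon (2011), for $\alpha'\le1$. It fails for $1<\alpha'<2$, which is the range relevant to finance. We know of no earlier proof there.

The closest results concern positive stable variables $Z_a$. Simon (2014) obtains stochastic and convex orderings of their powers. In particular, he orders the mean-normalized Mittag-Leffler variables $Z_a^{-a}$ in convex order for $a\ge1/2$; see also Boudabsa and Simon (2021). These orderings compare the laws at one normalization, whereas a ratio of quantiles requires a comparison at every relative scale. Our key lemma borrows from Simon (2015) and Kwaśnicki (2020) the idea of splitting a law into a sum of exponentials and a mixture of exponentials.

The limiting tail dependence of elliptical laws was computed by Hult and Lindskog (2002) and Schmidt (2002). TailCoR, in contrast, is defined at finite levels.

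#### This paper

We prove that symmetric stable laws are strictly star ordered on the whole range $0<\alpha\le2$. The proof studies the speed at which a logarithmic quantile moves with the index. For any constant $c$, the sign changes of this speed minus $c$ are controlled by the solutions of $\psi(u)=c$, where $\psi$ is the digamma function. The spacing of those solutions permits only one sign change. Hence the speed is monotone.

Section 2 states this result and derives its consequences for tail dependence and estimation. Section 3 treats asymmetry. Section 4 concludes and lists what remains open. Proofs are in Appendix P.

## 2 TailCoR and the tail index

### 2.1 Definition

Write $Q^\xi$ for a quantile of level $\xi$, and $\mathrm{IQR}^\xi=Q^\xi-Q^{1-\xi}$. Unless stated otherwise, $1/2<\tau<\xi<1$. We use two assumptions.

- **E1** The pair $(X_j,X_k)$ is elliptical with no atom at its centre. The correlation $\rho$ computed from its dispersion matrix lies in $(-1,1)$.
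- **E2** In addition, its margins are symmetric stable with index $\alpha\in(0,2]$.

Under **E1**, all nonzero linear combinations have the same law up to location and scale. They therefore share the ratio $s(\xi,\tau)=\mathrm{IQR}^\xi/\mathrm{IQR}^\tau$.

TailCoR divides each variable by its $\mathrm{IQR}^\tau$, projects the pair on the diagonal selected by the sign of $\rho$, and takes the $\mathrm{IQR}^\xi$ of the projection. With the Gaussian normalization $s_g(\xi,\tau)=\Phi^{-1}(\tau)/\Phi^{-1}(\xi)$, this gives the formula of Babić et al. (2020), which needs no moments:
$$\mathrm{TailCoR}^{(jk)\,\xi}=s_g(\xi,\tau)\,s(\xi,\tau)\sqrt{1+|\rho|}.\tag{1}$$

Let $S_\alpha$ have characteristic function $e^{-|t|^\alpha}$, distribution function $F_\alpha$, density $f_\alpha$ and quantiles $Q_\alpha^\xi$. Under **E2** the ratio is
$$s(\xi,\tau,\alpha)=Q_\alpha^\xi/Q_\alpha^\tau .$$
For $0<a<1$, let $Z_a>0$ have Laplace transform $e^{-t^a}$ and quantiles $q_a^\xi$. For $\alpha<2$,
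$$S_\alpha=_d\sqrt{2Z_{\alpha/2}}\;N,\tag{2}$$
where $N$ is an independent standard Gaussian variable.

### 2.2 Monotonicity of the nonlinear component

**Theorem 1**

1. For all $1/2<\tau<\xi<1$ and $0<\alpha<2$,
$$\frac{\partial}{\partial\alpha}\,s(\xi,\tau,\alpha)<0 .$$
The map $\alpha\mapsto s_g(\xi,\tau)s(\xi,\tau,\alpha)$ is a continuous decreasing bijection from $(0,2]$ onto $[1,\infty)$.
2. For all $0<\tau<\xi<1$ and $0<a<1$,
$$\frac{\partial}{\partial a}\left(a\log\frac{q_a^\xi}{q_a^\tau}\right)<0 .$$

**Proof** See Appendix P.

We make three comments. First, part 1 implies that $Q_\alpha^\xi/Q_{\alpha'}^\xi$ increases strictly in $\xi$ whenever $\alpha<\alpha'$. Two distinct symmetric stable distribution functions centred at zero thus meet at most once on $(0,\infty)$. Any two interquantile ranges determine both the index and the scale.

Second, part 2 is the stronger statement from which part 1 is derived. It says that the Mittag-Leffler laws are star ordered, which implies their convex ordering at equal means. The factor $a$ is optimal. Indeed, let $\tau,\xi\to1$ with $(1-\tau)/(1-\xi)$ fixed. Then $a\log(q_a^\xi/q_a^\tau)$ has a positive limit that does not depend on $a$.

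Third, the usual stronger ordering by kurtosis, due to van Zwet (1964), does not hold.

**Proposition 1** Let $\alpha=2-2\varepsilon$ and $\alpha'=2-\varepsilon$. For all sufficiently small $\varepsilon>0$, the function $F_\alpha^{-1}\circ F_{\alpha'}$ is not convex on $(0,\infty)$.

**Proof** See Appendix P.

### 2.3 From the nonlinear component to tail dependence

The co-exceedance probability at level $\tau$ is
$$\chi^\tau=P\left(X_k>Q_k^\tau\mid X_j>Q_j^\tau\right).$$
It depends only on the copula, while $s(\xi,\tau)$ can be computed from a single margin. Under ellipticity the two are linked exactly.

**Theorem 2** Under **E1**, for every $\tau\in(1/2,1)$,
$$\chi^\tau=\frac{2}{\pi(1-\tau)}\int_\tau^1\arctan\sqrt{\frac{\left(1+\rho-2\,s(\xi,\tau)^{-2}\right)_+}{1-\rho}}\;d\xi .\tag{3}$$

**Proof** See Appendix P.

The integrand is nondecreasing in $s$. Hence, at equal correlation, an elliptical pair whose nonlinear component is larger at every $\xi>\tau$ has at least as large a co-exceedance probability. No assumption on the decay of the tails is involved.

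**Corollary 1** Assume **E1**–**E2** and fix $\rho$. For every $\tau'\in(1/2,1)$, the probability $\chi^{\tau'}$ is strictly decreasing in $\alpha$. It is therefore a strictly increasing function of $\mathrm{TailCoR}^{(jk)\,\xi}$, whichever levels $\xi$ and $\tau$ are used in (1).

**Proof** Combine (1), (3) and Theorem 1. The decrease is strict because $s(\xi,\tau',\alpha)\to\infty$ as $\xi\to1$, so the integrand in (3) is positive near $1$. Q.E.D.

### 2.4 Estimation

Let $\hat s_T$ be the ratio of sample interquantile ranges computed from $T$ observations of one margin. By Theorem 1, the equation
$$s(\xi,\tau,\hat\alpha_T)=\max\{\hat s_T,\;s(\xi,\tau,2)\}$$
has exactly one solution $\hat\alpha_T\in(0,2]$.

**Theorem 3** If the observations are stationary and ergodic with a symmetric stable marginal law, then $\hat\alpha_T\to\alpha$ almost surely. If they are independent and $\alpha<2$, then
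$$\sqrt T(\hat\alpha_T-\alpha)\to_d\mathcal N\!\left(0,\ \frac{\Upsilon}{(\partial_\alpha\log s(\xi,\tau,\alpha))^2}\right),$$
where, with $u_\xi=2\xi-1$ and $h_\xi=2Q_\alpha^\xi f_\alpha(Q_\alpha^\xi)$,
$$\Upsilon=\frac{u_\xi(1-u_\xi)}{h_\xi^2}+\frac{u_\tau(1-u_\tau)}{h_\tau^2}-\frac{2u_\tau(1-u_\xi)}{h_\xi h_\tau}.$$

**Proof** See Appendix P.

The limit theory itself is standard. Theorem 1 supplies its two missing inputs, namely global identification and a nonzero derivative.

## 3 Downside and upside ratios under asymmetry

Under asymmetry the two sides of the distribution behave differently. We state results for the upside; the downside follows by changing sign.

- **A1** $X$ is strictly stable with index $\alpha$ and $\eta=P(X>0)\in(0,1)$.

The possible parameters are those with $\alpha\eta\le1$ and $\alpha(1-\eta)\le1$. For $1-\eta<\tau<\xi<1$, put $s^+(\xi,\tau,\alpha,\eta)=Q^\xi/Q^\tau$. When $\alpha\ne1$, the usual skewness parameter $\beta\in[-1,1]$ satisfies
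$$\eta=\frac12+\frac1{\pi\alpha}\arctan\left(\beta\tan\frac{\pi\alpha}2\right).\tag{4}$$
Every stable variable with $\alpha>1$ becomes strictly stable when its mean is subtracted.

**Theorem 4** Under **A1**, and wherever the ratios are defined:

1. For fixed $\alpha<2$, the ratio $s^+$ is strictly decreasing in $\eta$.
2. For fixed $\eta\le1/2$, the ratio $s^+$ is strictly decreasing in $\alpha$.
3. For stable laws with fixed $\beta\ge0$ and mean $\mu$, the ratio $(Q^\xi-\mu)/(Q^\tau-\mu)$ is strictly decreasing in $\alpha$ on the subinterval of $(1,2]$ where $Q^\tau>\mu$.

**Proof** See Appendix P.

Part 3 covers the losses of a negatively skewed return. The sign condition cannot simply be dropped. For $\beta=-1$, the quantile $Q^\xi$ grows like $|\log(1-\xi)|^{1-1/\alpha}$ (Zolotarev, 1986, Section 2.5), so the order reverses as $\xi\to1$.

We next consider all four stable parameters. McCulloch (1986) recovers $(\alpha,\beta)$ from
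$$\nu_1=\frac{Q^{.95}-Q^{.05}}{Q^{.75}-Q^{.25}},\qquad \nu_2=\frac{Q^{.95}+Q^{.05}-2Q^{.5}}{Q^{.95}-Q^{.05}},$$
and restricts his estimator to $\alpha\ge0.6$. Some such restriction is unavoidable. It can be removed by combining Theorem 1 with the device of differencing observations, which goes back to Zolotarev (1986, Chapter 4).

**Theorem 5**

1. For every $\alpha_0\in(0,2)$, the map $(\alpha,\beta)\mapsto(\nu_1,\nu_2)$ fails to be injective on $(0,\alpha_0)\times[0,1]$.
2. Let $X_1,X_2,X_3$ be independent copies of a nondegenerate stable variable. For any $1/2<\tau<\xi<1$, its law is determined among all stable laws by
$$\mathrm{IQR}^\xi(X_1-X_2),\quad \mathrm{IQR}^\tau(X_1-X_2),\quad P(2X_1>X_2+X_3),\quad Q^{.5}(X_1).$$

**Proof** See Appendix P.

## 4 Conclusions

For symmetric stable laws, every ratio of interquantile ranges is strictly monotone in the tail index. This justifies inverting such ratios. It also shows that, at a given correlation, the nonlinear component of TailCoR orders the tail dependence of elliptical stable vectors at all levels at once.

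Some asymmetric questions remain open. We have not proved that the two-sided ratio is monotone in $\alpha$ for fixed $\beta\ne0$. Theorem 4 measures quantiles from the strictly stable centre, and does not cover ranges measured from the median. Theorem 5 concerns small indices, and does not decide whether McCulloch's map is injective on his tabulated range.

## Appendix P: proofs

### Preliminaries

The *transform* of a function $h$ is $\hat h(z)=\int e^{zy}h(y)\,dy$. We use the following published facts.

**(F1)** A law is *unimodal* if its distribution function is convex to the left of some point and concave to the right of it. Unimodality is preserved by weak limits and by convolution with a log-concave density (Ibragimov, 1956; Dharmadhikari and Joag-Dev, 1988, Chapter 1).

**(F2)** Let $X$ be strictly stable with characteristic function $\exp\{-|t|^\alpha e^{-i\pi\alpha(\eta-1/2)\operatorname{sgn}t}\}$ and $\eta>0$. The value $\eta=1$ is allowed when $\alpha<1$. Then $X$ has a positive density on $(0,\infty)$, and
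$$E[X^z\mid X>0]=\frac{\Gamma(1+z)\,\Gamma(1-z/\alpha)}{\Gamma(1+\eta z)\,\Gamma(1-\eta z)},\qquad -1<\operatorname{Re}z<\alpha\tag{5}$$
(Zolotarev, 1986, Chapter 2). In particular, $Y_a=a\log Z_a$ has a positive density on $\mathbb R$ with transform
$$\Gamma(1-z)/\Gamma(1-az),\qquad\operatorname{Re}z<1.\tag{6}$$

**(F3)** The density of $Y_a$ is log-concave for $a\le1/2$ (Simon, 2011). This fact is used only in Theorem 4.

**Lemma 1** Let $A$ and $B$ be real entire functions of order less than two whose zeros are all real and simple. Suppose that $B$ has a zero strictly between any two zeros of $A$. Let $I$ be a component of $\{x\in\mathbb R:B(x)\neq0\}$. If a continuous real function $w$ has the absolutely convergent transform $\hat w=A/B$ for $\operatorname{Re}z\in I$, then $w$ changes sign at most once.

**Proof** The function $A$ has at most one zero in $I$. Let $z_0$ be that zero, or any point of $I$ if there is none. Replacing $w(y)$ by $e^{z_0y}w(y)$, we may assume $z_0=0$.

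Every zero $\zeta\ne0$ of $A$ lies outside $I$. So $B$ has a zero in the closed segment between $0$ and $\zeta$. Let $p(\zeta)$ be the one nearest to $\zeta$. For the positive zeros $\zeta_1<\zeta_2<\cdots$, the hypothesis gives
$$0<p(\zeta_1)\le\zeta_1<p(\zeta_2)\le\zeta_2<\cdots,\tag{7}$$
and the negative zeros interlace in the same way. By telescoping, $\sum_\zeta|1/p(\zeta)-1/\zeta|<\infty$.

Hadamard's factorization theorem now gives $A(z)/B(z)=Cz^\epsilon H(z)$, with $C$ real, $\epsilon\in\{0,1\}$ and
$$H(z)=e^{\gamma z}\prod_\zeta\frac{1-z/\zeta}{1-z/p(\zeta)}\ \prod_p\frac{e^{-z/p}}{1-z/p}.$$
Here $\gamma$ is real, and the last product runs over the zeros of $B$ that have not been paired. We show that $H(it)$ is the characteristic function of a unimodal law.

Discard the factors with $p(\zeta)=\zeta$, and write $p_i=p(\zeta_i)$. Partial fractions give
$$\prod_{i=1}^n\frac{1-z/\zeta_i}{1-z/p_i}=c_0+\sum_{i=1}^n\frac{c_i}{1-z/p_i},$$
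where
$$c_0=\prod_l\frac{p_l}{\zeta_l},\qquad c_i=\Big(1-\frac{p_i}{\zeta_i}\Big)\prod_{l\ne i}\frac{1-p_i/\zeta_l}{1-p_i/p_l}.$$
By (7) all these coefficients are positive, and they sum to one. The finite product therefore represents a mixture of an atom at zero and exponential laws on $(0,\infty)$. The negative zeros give a similar mixture on $(-\infty,0]$.

For $p,p'>0$,
$$\frac1{(1-z/p)(1+z/p')}=\frac{p'}{p+p'}\,\frac1{1-z/p}+\frac{p}{p+p'}\,\frac1{1+z/p'} .$$
Hence the convolution of the two mixtures is again a mixture of an atom at zero and one-sided exponential laws. It is unimodal about zero.

Each factor $e^{-z/p}/(1-z/p)$ represents a shifted and possibly reflected exponential law, whose density is log-concave. By (F1), every finite partial product of $H$ represents a unimodal law. The products converge locally uniformly on the imaginary axis. By Lévy's continuity theorem and (F1), $H(it)$ is the characteristic function of a unimodal distribution function $M$.

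By uniqueness of Fourier transforms, $w=CM'$ if $\epsilon=0$ and $w=-CM''$ if $\epsilon=1$, in the sense of distributions. In the first case $w$ does not change sign. In the second it does not change sign on either side of the mode. Q.E.D.

We now introduce the speed of a quantile. Let $g_\theta$ be positive continuous densities on $\mathbb R$, of total mass at most one. Suppose that $\bar G_\theta(y)=\int_y^\infty g_\theta$ is continuously differentiable in $(\theta,y)$. The *speed* of the family is
$$v_\theta=\partial_\theta\bar G_\theta/g_\theta .$$
If $y_\theta$ is defined by holding $\bar G_\theta(y_\theta)$ constant, then $\partial_\theta y_\theta=v_\theta(y_\theta)$. So when the speed is strictly decreasing in $y$, the distance between any two such quantiles has a strictly negative derivative in $\theta$.

**Lemma 2** Let $I$ be an open interval that meets $(0,\infty)$. Suppose that $\hat g_\theta(z)$ converges for $\operatorname{Re}z\in I$, is smooth in $(\theta,z)$, and satisfies
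$$\partial_\theta\hat g_\theta(z)=z\,m_\theta(z)\,\hat g_\theta(z),$$
with $m_\theta$ holomorphic in that strip. Assume that:

1. $\hat g_\theta$ and $m_\theta\hat g_\theta$ decay exponentially in $|\operatorname{Im}z|$, locally uniformly in $\theta$ and $\operatorname{Re}z$;
2. $m_\theta$ is strictly decreasing on $I$;
3. for every real $c$, one can write $(m_\theta-c)\hat g_\theta=A/B$ with $A$, $B$ and $I$ as in Lemma 1.

Then $v_\theta$ is strictly decreasing.

**Proof** For positive $\kappa\in I$,
$$\bar G_\theta(y)=\frac1{2\pi i}\int_{\operatorname{Re}z=\kappa}e^{-zy}\,\hat g_\theta(z)\,\frac{dz}z .$$
Assumption 1 allows differentiation under the integral. Thus $v_\theta g_\theta$ is the inverse transform of $m_\theta\hat g_\theta$. By the same assumption, $g_\theta$ and $v_\theta g_\theta$ are real analytic in $y$. Shifting the contour shows that both are $O(e^{-\kappa y})$ on $\mathbb R$ for every $\kappa\in I$, locally uniformly in $\theta$. Their transforms therefore converge absolutely throughout the strip.

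By Lemma 1, $(v_\theta-c)g_\theta$ changes sign at most once for every $c$. Hence $v_\theta$ is monotone.

For $z\in I$, the number $m_\theta(z)$ is the mean of $v_\theta$ under the density $e^{zy}g_\theta(y)/\hat g_\theta(z)$. These laws increase stochastically with $z$, so assumption 2 rules out a nondecreasing $v_\theta$. Thus $v_\theta$ is nonincreasing and nonconstant. Being analytic, it is strictly decreasing. Q.E.D.

The next lemma is a differential form of the argument of Lewis and Thompson (1981).

**Lemma 3** Suppose that $g_\theta$ has a strictly decreasing speed, and that $v_\theta g_\theta$ is integrable and is bounded locally uniformly in $\theta$. Let $\omega$ be a positive log-concave density on $\mathbb R$. Then $g_\theta*\omega$ has a strictly decreasing speed.

**Proof** By dominated convergence, the new speed at $x$ is the mean of $v_\theta(y)$ under the density proportional to $g_\theta(y)\omega(x-y)$.

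For $x'>x$, log-concavity makes $\omega(x'-y)/\omega(x-y)$ nondecreasing in $y$. The ratio is not constant, since $\omega$ is integrable. The law attached to $x'$ is therefore stochastically larger than, and different from, the law attached to $x$. So the mean of $v_\theta$ is strictly smaller at $x'$. Q.E.D.

### Proof of Theorem 1

*Part 2.* We apply Lemma 2 to the density $g_a$ of $Y_a$, with $\theta=a$ and $I=(-\infty,1)$. By (6),
$$m_a(z)=\psi(1-az),\qquad\psi=\Gamma'/\Gamma .$$
This function is strictly decreasing on $I$. By Stirling's formula, $\hat g_a$ and $m_a\hat g_a$ decay like $e^{-\pi(1-a)|\operatorname{Im}z|/2}$ up to polynomial factors. It remains to check assumption 3, with
$$A(z)=\frac{\psi(1-az)-c}{\Gamma(1-az)},\qquad B(z)=\frac1{\Gamma(1-z)} .$$

The zeros of $B$ are $1,2,\dots$. Since $(\psi-c)/\Gamma=-(1/\Gamma)'-c/\Gamma$, the function $A$ is entire of order at most one. It does not vanish when $1-az$ is a pole of $\Gamma$. Its zeros thus correspond to the solutions of $\psi(u)=c$.

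The partial fraction expansion of $\psi$ gives
$$\operatorname{Im}\psi(u)=\operatorname{Im}u\sum_{n\ge0}|u+n|^{-2},$$
so all solutions are real. On $(0,\infty)$, and on each interval $(-n,-n+1)$ with $n\ge1$, the function $\psi$ rises from $-\infty$ to $\infty$ with positive derivative. Hence there is one simple solution $u_0>0$, and one simple solution $u_n$ in each $(-n,-n+1)$. The zeros of $A$ are $\zeta_n=(1-u_n)/a$, for $n\ge0$.

Suppose that $u_n<1$. Then $u_n-1$ lies in the same interval as $u_{n+1}$, and
$$\psi(u_n-1)=\psi(u_n)+\frac1{1-u_n}>c .$$
Therefore $u_{n+1}<u_n-1$. The interval $(\zeta_n,\zeta_{n+1})$ lies in $(0,\infty)$ and has length greater than $1/a>1$. It thus contains a zero of $B$.

The only other case is $n=0$ with $u_0\ge1$. Then $\zeta_0\le0<1<\zeta_1$, and the interval again contains a zero of $B$.

By Lemma 2, the speed $v_a$ of $Y_a$ is strictly decreasing. The quantiles of $Y_a$ are $a\log q_a^\xi$, so part 2 follows.

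*Part 1.* By (2),
$$\log|S_\alpha|=_d Y_{\alpha/2}/\alpha+\log(\sqrt2|N|),$$
with independent summands. Viewed as a family in $\alpha$, the first summand has speed
$$\frac1\alpha\left(\tfrac12v_{\alpha/2}(\alpha y)-y\right),$$
which is strictly decreasing in $y$. The second summand has a density proportional to $\exp(y-e^{2y}/4)$, which is positive and log-concave.

Since $0\in I$, the bounds in the proof of Lemma 2 show that $g_a$ and $v_ag_a$ decay exponentially at both ends, locally uniformly in $a$. So Lemma 3 applies, and $\log|S_\alpha|$ has a strictly decreasing speed. Its quantile of level $2\xi-1$ is $\log Q_\alpha^\xi$. Hence $\partial_\alpha\log s(\xi,\tau,\alpha)<0$.

Weak continuity of the laws gives continuity at $\alpha=2$, where $s_gs=1$. As $\alpha\to0$, formula (5) shows that $|S_\alpha|^\alpha\to_d1/L$, with $L$ standard exponential. Thus $\alpha\log s$ has a positive limit, and $s\to\infty$. Q.E.D.

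### Proof of Proposition 1

In the integral $\pi f_\alpha(x)=\operatorname{Re}\int_0^\infty e^{itx-t^\alpha}dt$, rotate the contour to $\arg t=\pi/4$ and expand $e^{-t^\alpha}$ to second order. On this ray $\operatorname{Re}t^\alpha\ge0$, so the remainder is at most $|t|^{3\alpha}/6$. Uniformly in $\alpha\in[3/2,2]$,
$$\pi xf_\alpha(x)=\Gamma(\alpha+1)\sin\tfrac{\pi\alpha}2\;x^{-\alpha}-\tfrac12\Gamma(2\alpha+1)\sin(\pi\alpha)\,x^{-2\alpha}+O(x^{-3\alpha}).$$

Take either of the indices $2-2\varepsilon$ and $2-\varepsilon$, and let $x\ge x_\varepsilon:=\varepsilon^{-1/2}$. The expansion and its integral give
$$1-F_\alpha(x)=C_\alpha x^{-\alpha}(1+O(\varepsilon)),\qquad \frac{xf_\alpha(x)}{1-F_\alpha(x)}=2+O(\varepsilon),$$
where $C_\alpha=\Gamma(\alpha)\sin(\pi\alpha/2)/\pi\sim(2-\alpha)/2$.

Put $R=F_\alpha^{-1}\circ F_{\alpha'}$. The first estimate shows that $R(x_\varepsilon)/x_\varepsilon\to\sqrt2$. The second shows that $xR'(x)/R(x)=1+O(\varepsilon)$ at $x=x_\varepsilon$. Hence $xR'(x)-R(x)=O(\sqrt\varepsilon)$ at that point.

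If $R$ were convex, $xR'(x)-R(x)$ would be nonnegative and nondecreasing. Then
$$\frac{R(x_\varepsilon)}{x_\varepsilon}-R(1)=\int_1^{x_\varepsilon}\frac{xR'(x)-R(x)}{x^2}\,dx=O(\sqrt\varepsilon).$$
But $R(1)\to1$, so the left side tends to $\sqrt2-1$. Q.E.D.

### Proof of Theorem 2

After centring and scaling,
$$(X_j,X_k)=_d\mathcal R\,\big(\cos(\Theta-\phi),\cos(\Theta+\phi)\big).$$
Here $\mathcal R>0$, the angle $\Theta$ is uniform and independent of $\mathcal R$, and $\phi\in(0,\pi/2)$ satisfies $\cos2\phi=\rho$. Put $c=\cos\phi$ and $b=\sin\phi$. Define $K(r)=0$ for $r\le1/c$. For $r>1/c$, define
$$K(r)=\frac2\pi\arctan\frac{\sqrt{c^2-r^{-2}}}{b},\qquad\text{so that}\qquad K'(r)=\frac{2b}{\pi(r^2-1)\sqrt{c^2r^2-1}} .$$
We claim that, for every $x>0$,
$$P(X_j>x,\ X_k>x)=E\,K(X_j/x).\tag{8}$$

By conditioning and scaling, it suffices to take $\mathcal R=1$. Both sides then vanish for $x\ge c$. For $0<x<c$, the left side is $(\arccos x-\phi)/\pi$ and the right side is
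$$J(x)=\frac1\pi\int_{x/c}^1\frac{K(u/x)}{\sqrt{1-u^2}}\,du .$$
Since $K$ is absolutely continuous and nondecreasing, Tonelli's theorem shows that $J$ is absolutely continuous and allows differentiation under the integral. Substituting $t=u^2$,
$$J'(x)=-\frac{bx}{\pi^2c}\int_{x^2/c^2}^1\frac{dt}{(t-x^2)\sqrt{(t-x^2/c^2)(1-t)}}=-\frac1{\pi\sqrt{1-x^2}} .$$
The last step uses the elementary integral
$$\int_{t_1}^{t_2}\frac{dt}{(t-t_0)\sqrt{(t-t_1)(t_2-t)}}=\frac{\pi}{\sqrt{(t_1-t_0)(t_2-t_0)}},\qquad t_0<t_1<t_2 .$$
The two sides of (8) thus have the same derivative and agree at $x=c$. This proves the claim.

Now take $x=Q_j^\tau$ and write $X_j$ as its quantile function evaluated at a uniform variable. The right side of (8) becomes $\int_\tau^1K(s(\xi,\tau))\,d\xi$. Divide by $1-\tau$ and use $c^2=(1+\rho)/2$ and $b^2=(1-\rho)/2$. Q.E.D.

### Proof of Theorem 3

By the ergodic theorem the sample quantiles converge almost surely. By Theorem 1 the inverse of $\alpha\mapsto s(\xi,\tau,\alpha)$ is continuous. This gives consistency.

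For independent data, standardize so that $X_t=_dS_\alpha$. The Bahadur representation and symmetry give
$$\log\widehat{\mathrm{IQR}}{}^\xi-\log\mathrm{IQR}^\xi=\frac1{Th_\xi}\sum_{t=1}^T\left(u_\xi-\mathbf 1\{|X_t|\le Q_\alpha^\xi\}\right)+o_p(T^{-1/2}),$$
and likewise at level $\tau$. Hence $\sqrt T(\log\hat s_T-\log s)\to_d\mathcal N(0,\Upsilon)$. The delta method applies because $\partial_\alpha\log s\neq0$. Q.E.D.

### Proof of Theorem 4

*Part 1.* Let $\eta$ be interior to its range, so that $\max(1,\alpha)<1/\eta$. Let $g_\eta$ be the density of $\log X$ on the event $X>0$. It has total mass $\eta$. By (5) and the reflection formula,
$$\hat g_\eta(z)=\frac1\pi\,\Gamma(z)\,\Gamma(1-z/\alpha)\sin(\pi\eta z).$$

Apply Lemma 2 with $\theta=\eta$, $I=(0,\alpha)$ and $m_\eta(z)=\pi\cot(\pi\eta z)$. This function is holomorphic in the strip and strictly decreasing on $I$. The exponential rate of decay is $\pi\big(\tfrac12+\tfrac1{2\alpha}-\eta\big)>0$. For assumption 3, take
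$$A(z)=\cos(\pi\eta z)-\frac c\pi\sin(\pi\eta z),\qquad B(z)=\frac1{\Gamma(z)\Gamma(1-z/\alpha)} .$$
The zeros of $A$ are real, simple and spaced $1/\eta$ apart. The zeros of $B$ are $\dots,-2,-1,0,\alpha,2\alpha,\dots$, and their gaps are smaller than $1/\eta$. So the speed is strictly decreasing, and $\partial_\eta\log s^+<0$. Boundary values of $\eta$ are included by continuity.

*Part 2.* By (5) and (6), the law of $\log X$ given $X>0$ is that of $Y_{\alpha\eta}/\alpha-Y_\eta$, with independent summands. For $\alpha<2$ we have $\alpha\eta<1$. As a family in $\alpha$, the first summand has the strictly decreasing speed
$$\frac1\alpha\big(\eta\,v_{\alpha\eta}(\alpha y)-y\big).$$
The second summand does not depend on $\alpha$, and by (F3) its density is log-concave. Lemma 3 applies as in the proof of Theorem 1. Since $\eta$ is fixed, $\xi$ and $\tau$ correspond to fixed conditional levels. Hence $\partial_\alpha\log s^+<0$, and $\alpha=2$ is included by continuity.

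*Part 3.* For $\beta\ge0$, formula (4) defines a nondecreasing function $\eta(\alpha)\le1/2$ on $(1,2]$. Let $\alpha<\alpha'$ and $\tau>1-\eta(\alpha)$. The pair $(\alpha,\eta(\alpha'))$ is admissible. Parts 1 and 2 give
$$s^+(\xi,\tau,\alpha,\eta(\alpha))\ \ge\ s^+(\xi,\tau,\alpha,\eta(\alpha'))\ >\ s^+(\xi,\tau,\alpha',\eta(\alpha')).$$
Q.E.D.

### Proof of Theorem 5

*Part 1.* For $\alpha<1$, formula (4) lets us replace $\beta\in[0,1]$ by $\eta\in[1/2,1]$. Let $\alpha\to0$ while the positivity parameter converges to $\eta$. By (5), the variable $\operatorname{sgn}(X)|X|^\alpha$ converges in law to $\pm1/L$. Here $L$ is standard exponential, and the sign is independent of $L$ and positive with probability $\eta$.

The limit has a continuous, strictly increasing quantile function $r_\eta$. For $p>1-\eta$ it equals
$$r_\eta(p)=-1\Big/\log\Big(1-\frac{1-p}{\eta}\Big).$$
For $p>p'$ the limits $r_\eta(p)$ and $r_\eta(p')$ are distinct. It follows that
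$$(Q^p-Q^{p'})^\alpha\to\max\{|r_\eta(p)|,|r_\eta(p')|\}.$$
Consequently
$$\alpha\log\nu_1\to U(\eta):=\log\frac{r_\eta(.95)}{r_\eta(.75)},\qquad -\alpha\log(1-\nu_2)\to V(\eta):=\log\frac{r_\eta(.95)}{\max\{r_\eta(.5),|r_\eta(.05)|\}} .$$
These limits hold along every convergent sequence of positivity parameters, so they are uniform on $[1/2,1]$. Both $U$ and $V$ are continuous, and $U>0$. Direct evaluation gives
$$\frac VU\Big(\frac12\Big)=0,$$
$$\frac VU(.95)=\frac{\log\big(\log\frac{19}9\big/\log\frac{19}{18}\big)}{\log\big(\log\frac{19}{14}\big/\log\frac{19}{18}\big)}>1.516,\qquad \frac VU(1)=\frac{\log\big(\log2\big/\log\frac{20}{19}\big)}{\log\big(\log\frac43\big/\log\frac{20}{19}\big)}<1.511 .$$

Choose $0<t_1<\min U$ and $t_2>\max U$, and put $\alpha=\delta t$ with $t\in[t_1,t_2]$. As $\delta\to0$, the continuous map
$$(t,\eta)\longmapsto\left(\delta\log\nu_1,\ -\frac{\log(1-\nu_2)}{\log\nu_1}\right)$$
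converges uniformly to $\big(U(\eta)/t,\ V(\eta)/U(\eta)\big)$.

For small $\delta$, the Poincaré–Miranda theorem shows that this map takes the value $(1,\,1.513)$ on each of the rectangles $[t_1,t_2]\times[1/2,\,.95]$ and $[t_1,t_2]\times[.95,\,1]$. It does not take that value on their common edge. Two distinct parameter pairs therefore share the same $(\nu_1,\nu_2)$. Both indices are at most $\delta t_2$, which is below $\alpha_0$ for small $\delta$.

*Part 2.* Let $\sigma$ be the usual scale parameter. For every skewness and location,
$$X_1-X_2=_d2^{1/\alpha}\sigma S_\alpha .$$
By Theorem 1, the ratio of the first two quantities determines $\alpha$. Either of them then determines $\sigma$.

For $\alpha\ne1$, the variable $2X_1-X_2-X_3$ is strictly stable with skewness $\beta(2^\alpha-2)/(2^\alpha+2)$. By (4),
$$P(2X_1>X_2+X_3)=\frac12+\frac{\arctan(\beta k(\alpha))}{\pi\alpha},\qquad k(\alpha)=\frac{2^\alpha-2}{2^\alpha+2}\tan\frac{\pi\alpha}2 .$$
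Stable laws are weakly continuous in $(\alpha,\beta)$ after a suitable shift, and shifts cancel in $2X_1-X_2-X_3$. So the formula extends to $\alpha=1$, with $k(1)=-(\log2)/\pi$.

Since $k<0$ on $(0,2)$, the third quantity determines $\beta$ when $\alpha<2$. When $\alpha=2$ the law does not depend on $\beta$. The law is now known up to translation, and the median fixes the translation. Q.E.D.
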